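# Global Convergence of Finite-Particle Sliced Wasserstein Methods for Gaussian Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sliced optimal transport moves a cloud of particles towards a target distribution by matching one-dimensional projections. For a Gaussian target, global convergence is known in the population limit. With $n$ particles, however, the loss has critical points whose value does not vanish as $n$ grows, and existing guarantees stop at criticality. We prove that, for any Gaussian target of rank at least two, *every local minimum* of the $n$-particle sliced Wasserstein loss has value $O((\log n)^{-1/7})$. For the standard Gaussian, the unmodified gradient flow reaches this level from almost every initialization. We also obtain polynomial rates from arbitrary standardized point clouds. After $T$ steps, slice matching with a small amount of noise has average loss $\tilde O(1/T+n^{-1/2})$. Iterative distribution transfer with fresh target samples has average loss $O(\log n/T+\log\log n/n)$, and the second term is sharp. None of these rates depends on the dimension.

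## 1 Introduction

Matching a point cloud $X=(x_1,\dots,x_n)$ to a distribution $\nu$ on $\mathbb R^d$ is a basic step in generative modeling and representation learning. A widely used method is to minimize the sliced Wasserstein loss [1]
$$F(X)=\mathbb E_u\,W_2^2(u_\#\mu_X,\,u_\#\nu),\qquad \mu_X=\frac1n\sum_{i=1}^n\delta_{x_i},$$
where $u$ is a uniform unit vector and $u_\#$ denotes projection onto it. Each projected problem is solved by sorting. Iterative distribution transfer (IDT) [2] and sliced Wasserstein flows [3, 4] are descent methods for this loss. Gaussian targets are of particular interest, since they give iterative Gaussianization [5, 6] and serve as priors in sliced autoencoders [7].

The global convergence theory for Gaussian targets concerns infinitely many particles. Pitié et al. [2] treat IDT with a standard Gaussian target. For the same target, Cozzi and Santambrogio [8] prove an $O(1/t)$ rate for the gradient flow. Thurin et al. [9] obtain rates for slice matching between Gaussian laws. The arguments of [2, 8] track the KL divergence to the target, which is infinite for every point cloud.

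For finitely many particles, Tanguy et al. [10] and Vauthier et al. [11] establish convergence to critical points, for discrete and continuous targets respectively. Criticality does not imply a small loss. Even the standard Gaussian has a critical point supported on a line [11]. Vauthier et al. show that critical points containing segments are unstable, but this leaves open whether other stable configurations can trap the particles far from the target.

We settle this question for Gaussian targets: such traps do not persist as $n\to\infty$. Our proof computes the Laplacian of $F$, which counts collisions between projected particles, and shows that a cloud with large loss has too many collisions to be stable.

### 1.1 Contributions

| Result | Object | Particles | Guarantee |
|---|---|---|---|
| Pitié et al. [2] | IDT | $\infty$ | No rate |
| Cozzi and Santambrogio [8] | Gradient flow | $\infty$ | $1/t$ |
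| Thurin et al. [9] | Slice matching | $\infty$ | Rates for Gaussian initial laws |
| Tanguy et al. [10], Vauthier et al. [11] | Gradient methods | $n$ | Criticality |
| **Theorem 1** | Every local minimum | $n$ | $(\log n)^{-1/7}$ |
| **Theorem 2** | Gradient flow | $n$ | $1/t+(\log n)^{-1/7}$ |
| **Theorem 3** | Noisy slice matching | $n$ | $\tilde O(1/T+n^{-1/2})$ |
| **Theorem 4** | IDT, fresh target samples | $n$ | $\log n/T+\log\log n/n$ |

*Table 1: Guarantees for the squared sliced Wasserstein distance.*

**Local Minima Are Nearly Global** Theorem 1 applies to every local minimum, with no assumption on the arrangement of the particles. It allows anisotropic and singular covariances. Theorem 2 recovers the population rate of [8] for the particle flow, up to an error that is uniform in time.

**Polynomial Finite-Particle Rates** Theorems 3 and 4 concern implementable iterations and do not require the initial cloud to be sampled from a density. To our knowledge, they are the first global finite-particle rates for these methods. Theorem 5 adds an out-of-sample guarantee for the map learned by Gaussianization.

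### 1.2 Technical Challenges

**Exact Collisions** For a fixed direction, the loss is a convex quadratic away from ties between projections. All negative curvature is therefore carried by exact ties, whereas the population argument sees only a smoothed density. We compare the two, losing a factor $1-o(1)$, for arbitrary deterministic clouds. This requires excluding concentration near lines and finding a scale at which the cloud has little clustering.

**Entropy of Rank Maps** Moving particles to fixed quantiles makes their spacings regular and can make their joint law singular. We compare this step with transport to an auxiliary Gaussian sample having the same ranks. A small amount of noise absorbs the difference.

## 2 Notation and Problem Setup

Throughout, $d\ge2$ and $n\ge3$. We write $\gamma_k$ for the standard Gaussian measure on $\mathbb R^k$, and $\varphi,\Phi$ for the density and distribution function of $\gamma_1$. The Gaussian isoperimetric profile is $\mathcal I=\varphi\circ\Phi^{-1}$, with $\mathcal I(0)=\mathcal I(1)=0$.

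For $s\in\mathbb R^n$, let $\mu_s$ be its empirical measure and $P_s$ its distribution function. Let $s_{(1)}\le\dots\le s_{(n)}$ be its sorted entries and $\mathrm{rk}_i(s)$ the rank of $s_i$. Define
$$q_k=n\int_{(k-1)/n}^{k/n}\Phi^{-1}(p)\,dp,\qquad g(s)=\frac1n\sum_{k=1}^nq_ks_{(k)}.$$
The function $g$ is convex, since it is the maximum of $n^{-1}\sum_iq_{\pi(i)}s_i$ over permutations $\pi$. Monotone transport gives
$$W_2^2(\mu_s,N(0,\sigma^2))=|s|^2/n+\sigma^2-2\sigma g(s).\tag{1}$$
Finally, let $\omega_n=\mathbb E_{s\sim\gamma_n}W_2^2(\mu_s,\gamma_1)$. Bobkov and Ledoux [12] prove that $\omega_n=\Theta(\log\log n/n)$.

**Organization:** Section 3 recalls the population arguments and Section 4 describes the algorithms. Sections 5 and 6 give assumptions and results, and Section 7 outlines the analysis. Complete proofs are in the appendices.

## 3 Background on the Population Limit

The analysis of Gaussianization [2, 5, 6] rests on the following identity. If a law $p$ on $(\mathbb R^k)^d$ has marginals $p^1,\dots,p^d$, then
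$$\mathrm{KL}(p\|\gamma_{kd})=\mathrm{KL}\Big(p\,\Big\|\bigotimes_jp^j\Big)+\sum_j\mathrm{KL}(p^j\|\gamma_k).\tag{2}$$
Processing the blocks separately, with independent randomness, cannot increase the first term. Making each block Gaussian removes the second.

The analysis of the gradient flow [8] can be read as saying that the Ornstein–Uhlenbeck flow decreases the sliced loss. We use the following form of this fact. For a density $f$ with distribution function $P$, the analogue of $g$ is $\int\mathcal I(P)$. Since $\mathcal I\mathcal I''=-1$, its derivative along the heat flow is $\int f^2/\mathcal I(P)$. The AM–GM inequality gives
$$\int\frac{f^2}{\mathcal I(P)}+\int\mathcal I(P)\ge2.\tag{3}$$
For a point cloud, $f^2$ has no meaning. Our main task is to recover (3) after averaging over directions.

## 4 Algorithms and Intuition

In this section $\nu=\gamma_d$.

**Gradient Flow** The particle flow is
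$$\dot x_i=-\frac{nd}{2}\nabla_iF(X)=-x_i+d\,\mathbb E_u\big[q_{\mathrm{rk}_i(Xu)}\,u\big],\qquad Xu=(u\cdot x_l)_{l\le n}.\tag{4}$$
Let $e$ be a unit vector and $\alpha=d\,\mathbb E|u_1|$. The cloud $x_i=\alpha q_ie$ is stationary for (4), and its loss is at least $1-d(\mathbb E|u_1|)^2>0$ for every $n$. This is the particle version of the example in [11].

**Algorithm 1 (Slice Matching).** The inputs are a cloud $X_0$, a step size $\eta\in(0,1]$ and a noise level $\lambda\ge0$. Each iteration does the following.

1. Draw a uniform orthonormal basis $u_1,\dots,u_d$ and set $s^j=X_tu_j$.
2. Choose sorted target values $y^j_1\le\dots\le y^j_n$ for each $j$.
3. With independent $\xi^j_i\sim\gamma_1$, define $X_{t+1}$ by
$$(X_{t+1}u_j)_i=(1-\eta)s^j_i+\eta\,y^j_{\mathrm{rk}_i(s^j)}+\sqrt{2\lambda\eta}\;\xi^j_i.$$

Ties are broken uniformly and independently. In step 2 we allow three choices: the quantiles $q$, the sorted projections of one Gaussian sample of size $n$, or those of a fresh such sample at each iteration. Taking $\eta=1$ and $\lambda=0$ gives IDT. Taking $\lambda>0$ gives the scheme of Liutkus et al. [4], with orthonormal instead of independent directions.

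To transform unseen data, one needs a map on all of $\mathbb R^d$. We use histogram Gaussianization [6], trained with the virtual particle construction of Das and Nagaraj [13], in which each step is driven by a fresh batch that is then discarded.

**Algorithm 2 (Gaussianization with Fresh Batches).** The inputs are samples from a law $\mu$ and a batch size $K$. Divide $\mathbb R$ into $B=\lceil K^{1/3}\rceil$ intervals of equal $\gamma_1$-mass. Each layer is built as follows.

1. Pass $K$ fresh samples through the earlier layers and draw a uniform orthonormal basis.
2. For each coordinate $j$ in this basis, compute the bin counts $N^j_b$ and set $\hat p^j_b=(N^j_b+1)/(K+B)$.
3. Let $\hat f_j$ equal $B\hat p^j_b\varphi$ on bin $b$, and let $\hat P_j$ be its distribution function. The new layer applies $\Phi^{-1}\circ\hat P_j$ to coordinate $j$.

## 5 Assumptions

**Assumption 1 (Gaussian Target).** *We have $\nu=N(0,\Sigma)$, where $\operatorname{tr}\Sigma=d$ and $\|\Sigma\|_{\rm op}\le(1-\kappa)\operatorname{tr}\Sigma$ for some $\kappa>0$.*

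After translation and scaling, every Gaussian of rank at least two satisfies this assumption. The standard Gaussian satisfies it with $\kappa=1/2$ in every dimension.

**Assumption 2 (Initialization).** *We have $\mathbb E|X_0|^2\le nd$.*

This holds for standardized data and is needed only in Theorem 3. The initial cloud is always independent of the algorithm's randomness.

## 6 Results

### 6.1 Local Minima and Gradient Flow

Put $\varepsilon_n=C_\kappa(\log n)^{-1/7}$, where $C_\kappa$ is a sufficiently large constant depending only on $\kappa$.

**Theorem 1 (Local Minima Are Nearly Global).** *Under Assumption 1, every local minimizer $X$ of $F$ on $(\mathbb R^d)^n$ satisfies $F(X)\le\varepsilon_n$.*

**Theorem 2 (Global Convergence of the Particle Flow).** *Let $\nu=\gamma_d$. From any cloud of distinct points, (4) has a unique global solution. For Lebesgue-almost every $X_0$,*
$$\lim_{t\to\infty}F(X_t)\le\varepsilon_n.$$
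*If the initial particles are i.i.d. from a density $\mu_0$, then for every $t>0$,*
$$\mathbb EF(X_t)\le\frac{2\,\mathrm{KL}(\mu_0\|\gamma_d)}{dt}+\varepsilon_n.$$

**Comparison to Prior Work** The instability result of [11] excludes a particular shape of critical point. For Gaussian targets, Theorem 1 excludes all local minima above a vanishing level. The collinear example in Section 4 shows that Theorem 1 cannot extend to all critical points, and that Theorem 2 cannot extend to all initializations.

### 6.2 Polynomial Rates

**Theorem 3 (Noisy Slice Matching).** *Let $\nu=\gamma_d$, let Assumption 2 hold, and let $\lambda\in(0,1/2]$. For each of the three choices of target values, Algorithm 1 satisfies*
$$\frac1T\sum_{t=1}^T\mathbb EF(X_t)\le\frac{2\log(e/(2\lambda\eta))}{\eta T}+\frac{9\omega_n}{\lambda}+16\lambda.$$

**Convergence Rates** A constant step size and $\lambda=n^{-1/2}/2$ give the rate $\tilde O(1/T+n^{-1/2})$. The first term depends only logarithmically on $\lambda$. Thus any fixed accuracy is reached while the total injected variance per coordinate, $2\lambda\eta T$, is only $\tilde O(n^{-1/2})$.

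**Theorem 4 (Iterative Distribution Transfer).** *Let $\nu=\gamma_d$, $\eta=1$ and $\lambda=0$, and use fresh target samples. From any initial cloud,*
$$\frac1T\sum_{t=1}^T\mathbb EF(X_t)\le\frac{4\log n}{T}+2\omega_n.$$
*The second term is sharp up to a factor of two: if $X_0\sim\gamma_{nd}$, then $\mathbb EF(X_t)=\omega_n$ for all $t$.*

**Theorem 5 (Out-of-Sample Gaussianization).** *Suppose $\mathrm{KL}(\mu\|\gamma_d)<\infty$, and let $\mu_t$ be the image of $\mu$ under the first $t$ layers of Algorithm 2. With $d_{\rm Kol}$ denoting Kolmogorov distance,*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\,\mathbb E_u\,d_{\rm Kol}^2(u_\#\mu_t,\gamma_1)\le\frac{\mathrm{KL}(\mu\|\gamma_d)}{dT}+\frac4{K^{2/3}}.$$

## 7 Proof Sketch

Define the operators
$$\Delta_\Sigma=\sum_i\operatorname{tr}(\Sigma\nabla_i^2),\qquad \mathcal L=\Delta_\Sigma-X\cdot\nabla.$$
Theorems 1 and 2 both follow from one inequality.

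**Lemma 1 (Differential Inequality).** *Under Assumption 1, $\mathcal LF\le-F+\varepsilon_n$ in the sense of distributions on $\mathbb R^{nd}$.*

At a smooth local minimum, $\mathcal LF\ge0$, which explains Theorem 1. For $\Sigma=I_d$, the lemma says that the flow expands Gaussian volume wherever $F>\varepsilon_n$. The total volume is one, so few trajectories can stay in that region.

In the rest of this section and in Appendix B, we divide $X$ and $\Sigma^{1/2}$ by $\sqrt d$ and replace $u$ by $\theta\sim\gamma_d$. By homogeneity, this preserves $F$ and $\mathcal L$, and now $\operatorname{tr}\Sigma=1$. With $\sigma(\theta)=|\Sigma^{1/2}\theta|$, equation (1) gives
$$F=M+1-2G,\qquad M=\frac1n\sum_i|x_i|^2,\qquad G=\mathbb E[\sigma(\theta)g(X\theta)].$$

For a cloud of distinct points, put
$$z_{ij}=x_i-x_j,\qquad k_{ij}(\theta)=1+\#\{l\ne i,j:\theta\cdot x_l<\theta\cdot x_j\}.$$
Define the *collision functional*
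$$D=\frac1{n^2}\sum_{i\ne j}D_{ij},\qquad D_{ij}=\frac{\varphi(0)}{|z_{ij}|}\,\mathbb E_v\frac{\sigma(v)^3}{\mathcal I(k_{ij}(v)/n)},$$
where $v$ is standard Gaussian on $z_{ij}^\perp$.

**Lemma 2 (Curvature from Collisions).** *In the sense of distributions, $\Delta_\Sigma G\ge D$. Moreover, $\nabla G$ is locally Lipschitz on the set of clouds with distinct points.*

**Lemma 3 (Finite-Particle Form of (3)).** *If the points are distinct, $M\le3$ and $D\le2$, then $D+G\ge2-\varepsilon_n/2$.*

To prove Lemma 3, we note that a bound on $D$ bounds the Riesz energy $n^{-2}\sum_{i\ne j}|z_{ij}|^{-1}$. This energy is familiar from Kaufman's proof of the projection theorem [14]. It limits the mass near any line, so a slight tilt of the direction barely changes the rank of a collision. It also provides a scale at which pairs contribute little energy. We smooth the projections at that scale and apply the argument for (3).

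For Theorems 2–4, we work with the joint law of all particles, as Banerjee et al. [15] do for Stein variational gradient descent. Theorems 3 and 4 apply (2) with blocks in $\mathbb R^n$.

## 8 Conclusion

For Gaussian targets, the sliced Wasserstein loss has no local minima that stay bounded away from optimality as the number of particles grows. We do not prove this for general targets, and our algorithmic rates concern the standard Gaussian and sliced distances. We also do not know whether the logarithmic error in Theorems 1 and 2 can be made polynomial, or whether Theorem 3 has a noiseless analogue with fixed quantiles and a constant step size.

## A Preliminaries

The function $\mathcal I$ is concave, symmetric about $1/2$ and bounded by $\varphi(0)$. It satisfies $\mathcal I'=-\Phi^{-1}$ and $\mathcal I''=-1/\mathcal I$. We use the standard bounds
$$2\varphi(0)p\le\mathcal I(p)\le p\sqrt{2\log(1/p)}\qquad(0<p\le1/2).\tag{5}$$
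Concavity and symmetry also give
$$|\mathcal I(p)-\mathcal I(p')|\le\mathcal I(|p-p'|).\tag{6}$$

Since $q_k=n[\mathcal I((k-1)/n)-\mathcal I(k/n)]$, summation by parts yields
$$g(s)=\sum_{k=1}^{n-1}\mathcal I(k/n)(s_{(k+1)}-s_{(k)})=\int_{\mathbb R}\mathcal I(P_s(t))\,dt.\tag{7}$$
For $1\le k<n$, the second-difference formula and convexity of $1/\mathcal I$ give
$$w_k:=n(q_{k+1}-q_k)=\int_{-1}^1\frac{1-|t|}{\mathcal I((k+t)/n)}\,dt\ge\frac1{\mathcal I(k/n)}.\tag{8}$$

We also use three classical transport results [16]. Let $p$ be a law on $\mathbb R^n$ with $\mathrm{KL}(p\|\gamma_n)<\infty$.

- **Brenier:** There is a $p$-almost everywhere unique optimal map $\psi$ from $p$ to $\gamma_n$, and it is the gradient of a convex function.
- **McCann:** For $\eta\in[0,1]$, $\mathrm{KL}\big(((1-\eta)\mathrm{id}+\eta\psi)_\#p\,\|\,\gamma_n\big)\le(1-\eta)\mathrm{KL}(p\|\gamma_n)$.
- **Talagrand:** $\mathbb E_p|s-\psi(s)|^2\le2\,\mathrm{KL}(p\|\gamma_n)$.

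Since $W_2^2(\mu_s,\mu_{\psi(s)})\le|s-\psi(s)|^2/n$, the last result implies
$$\mathbb E_pW_2^2(\mu_s,\gamma_1)\le\frac4n\mathrm{KL}(p\|\gamma_n)+2\omega_n.\tag{9}$$

## B Analysis of the Loss

Constants $C$ in this appendix depend only on $\kappa$. For a pair $i\ne j$, write $e=z_{ij}/|z_{ij}|$ and $\theta=v+\tau e$, where $v\perp e$ and $\tau\sim\gamma_1$ are independent. Then
$$\mathbb E\sigma(\theta)^2=1,\qquad \kappa\le\mathbb E\sigma(v)^2\le1,\qquad \sigma(\theta)\le\sigma(v)+|\tau|.$$
Each fixed moment of $\sigma(\theta)$ and $\sigma(v)$ is bounded by a universal constant. In particular, $\sup_\tau\varphi(\tau)\mathbb E_v\sigma(v+\tau e)^3\le C$. For every probability density $\Lambda$ on $\mathbb R$, it follows that
$$\mathbb E[\sigma(\theta)^3\Lambda(\theta\cdot z_{ij})]\le C\min\{\|\Lambda\|_\infty,\,1/|z_{ij}|\}.\tag{10}$$

### B.1 Curvature from Collisions: Proof of Lemma 2

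Fix $i$, and fix distinct positions for the other particles. For almost every $\theta$, their projections are distinct. As a function of $s_i$, the function $g$ is continuous and piecewise linear, and its slope increases by $w_{k_{ij}}/n^2$ at $s_j$. The index $k_{ij}(\theta)$ does not depend on $x_i$. Hence, up to an affine function of $x_i$, $G$ equals
$$\frac1{n^2}\sum_{j\ne i}\mathbb E\big[\sigma(\theta)w_{k_{ij}(\theta)}(\theta\cdot z_{ij})_+\big].$$

Convolve the positive-part function with the $N(0,\delta^2)$ density $\varphi_\delta$. Applying $\operatorname{tr}(\Sigma\nabla_i^2)$ to the $j$th expectation gives
$$\mathbb E\big[\sigma(\theta)^3w_{k_{ij}(\theta)}\varphi_\delta(\tau|z_{ij}|)\big].$$
Almost every cloud has no three collinear points. For such a cloud, $k_{ij}$ is locally constant near almost every $v\in z_{ij}^\perp$. As $\delta\to0$, the last expression therefore tends to
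$$\frac{\varphi(0)}{|z_{ij}|}\mathbb E_v\big[\sigma(v)^3w_{k_{ij}(v)}\big].$$
By (10), it is dominated by $C\max_kw_k/|z_{ij}|$, which is locally integrable because $d\ge2$. The convergence thus holds in distributions. Summing over $i,j$ and using (8) proves $\Delta_\Sigma G\ge D$.

The same computation, with $\sigma|\theta|^2$ in place of $\sigma^3$, shows that the ordinary Laplacian of $G$ is locally bounded where the points are distinct. Since $G$ is convex, its Hessian is positive semidefinite and is controlled by its trace. Thus $\nabla G$ is locally Lipschitz there. ∎

### B.2 Counting Collisions: Proof of Lemma 3

We may assume that $n$ exceeds a constant depending on $\kappa$, since otherwise the claim follows by enlarging $C_\kappa$. We have $D_{ij}\ge\kappa^{3/2}/|z_{ij}|$, so
$$\mathcal R:=\frac1{n^2}\sum_{i\ne j}\frac1{|z_{ij}|}\le2\kappa^{-3/2}.\tag{11}$$
Set $a=(\log n)^{3/5}$ and $r=e^{-a}\ge1/n$.

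**Step 1: Few particles lie near any line.** Suppose a fraction $2b>0$ of the particles lies within distance $r$ of a line. Since $M\le3$, at least $bn$ of them have norm at most $L=\sqrt{3/b}$. Their coordinates along the direction of the line lie in $[-L,L]$.

For $t\in[r,1]$, partition this interval into at most $3L/t$ intervals of length at most $t$. Two of these particles in the same interval are within distance $t+2r\le3t$. By Cauchy–Schwarz,
$$\frac1{n^2}\#\{i\ne j:|z_{ij}|\le3t\}\ge\frac{b^2t}{3L}-\frac1n.$$
Integrating against $dt/t^2$ over $[r,1]$ gives
$$3\mathcal R\ge\frac{b^{5/2}a}{3\sqrt3}-1.$$
Consequently, every tube of radius $r$ around a line contains a fraction at most
$$m:=C_0a^{-2/5}=C_0(\log n)^{-6/25}$$
of the particles, where $C_0$ depends only on $\kappa$. For large $n$, we have $3r\le m\le1/6$. Put $\beta=\mathcal I(3m)$.

**Step 2: Choice of scale.** Let $Q=\lfloor\log n/(6a)\rfloor$. The intervals $(r^{3k+1},r^{3k-2})$, for $1\le k\le Q$, are disjoint. Hence some $h=r^{3k}\in[n^{-1/2},r^3]$ satisfies
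$$\frac1{n^2}\sum_{hr<|z_{ij}|<h/r^2}\frac1{|z_{ij}|}\le\frac{\mathcal R}{Q}.\tag{12}$$

**Step 3: The smoothed inequality.** Call a particle *central* if $|x_i|\le r^{-1/2}$. At most $3rn$ particles are not central. For $s=X\theta$, define
$$f(t)=\frac1{nh}\#\{i\text{ central}:|s_i-t|\le h/2\},\qquad J(t)=\mathcal I(P_s(t))+\beta,$$
and put $A=\mathbb E[\sigma^3\int_{\mathbb R}f^2/J]$.

Let $R=\beta^{-1/3}\ge1$. Integrate the inequality $\sigma^3f^2/J+\sigma J\ge2\sigma^2f$ over $[-R,R]$. By (7) and $\mathbb E\sigma\le1$,
$$A+G+2R\beta\ge2\,\mathbb E\Big[\sigma^2\int_{-R}^Rf\Big].$$
Each central particle with $|s_i|\le R/2$ contributes its full mass to the last integral. That integral is therefore at least $1-3r-4|s|^2/(nR^2)$. Also,
$$\mathbb E[\sigma^2s_i^2]=|x_i|^2+2x_i^\top\Sigma x_i\le3|x_i|^2.$$
Using $M\le3$, we obtain
$$A+G\ge2-6r-74\beta^{2/3}.\tag{13}$$

**Step 4: Nearby pairs.** Expanding the square gives $A=n^{-2}\sum A_{ij}$, summed over central $i,j$, where
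$$A_{ij}=\frac1{h^2}\mathbb E\Big[\sigma^3\int\frac{\mathbf 1_{\{|s_i-t|\le h/2\}}\mathbf 1_{\{|s_j-t|\le h/2\}}}{J(t)}\,dt\Big].$$
Let $\Lambda_h(x)=h^{-2}(h-|x|)_+$, which is a probability density. The two intervals in this integral overlap in length $h^2\Lambda_h(s_i-s_j)$. Since $J\ge\beta$, (10) gives
$$A_{ij}\le\frac C\beta\min\{1/h,\,1/|z_{ij}|\},$$
with the bound $C/(\beta h)$ when $i=j$. We use this in three cases.

- The diagonal contributes at most $C/(\beta nh)\le C/(\beta\sqrt n)$ to $A$.
- Pairs with $0<|z_{ij}|\le hr$ have $1/h\le r/|z_{ij}|$. By (11), they contribute at most $Cr/\beta$.
- By (12), pairs with $hr<|z_{ij}|<h/r^2$ contribute at most $C/(\beta Q)$.

**Step 5: Distant pairs.** Fix central $i,j$ with $|z_{ij}|\ge h/r^2$. Where the integrand of $A_{ij}$ is nonzero, we have $|\tau|\le r^2$ and $|s_j-t|\le h/2$. For every central $l$, it follows that
$$\big|(s_l-t)-v\cdot(x_l-x_j)\big|\le2r^{3/2}+h/2\le3r^{3/2}.\tag{14}$$

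Consider the central particles at distance more than $r$ from the line through $x_i,x_j$. Let $N(v)$ count those with $|v\cdot(x_l-x_j)|\le3r^{3/2}$. Each of these inner products is Gaussian with standard deviation more than $r$, so $\mathbb EN(v)\le3n\sqrt r$. The event $E=\{N(v)>mn\}$ therefore has probability at most $3\sqrt r/m$.

Outside $E$, (14) shows that the conditions $s_l\le t$ and $v\cdot x_l<v\cdot x_j$ agree, except possibly for:

- at most $mn$ particles in the tube, including $i$ and $j$;
- at most $3rn\le mn$ noncentral particles;
- at most $mn$ particles counted by $N(v)$.

Thus $|P_s(t)-k_{ij}(v)/n|\le3m$, and (6) gives $J(t)\ge\mathcal I(k_{ij}(v)/n)$. Wherever the integrand is nonzero, we conclude that
$$\frac1{J(t)}\le\min\Big\{\frac1{\mathcal I(k_{ij}(v)/n)},\frac1\beta\Big\}+\frac{\mathbf 1_E}{\beta}.$$
There we also have $\sigma(\theta)^3\le\sigma(v)^3+3r^2(\sigma(v)+1)^2$. Both upper bounds depend only on $v$. Integration over $t$ and $\tau$ contributes the factor
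$$\int\varphi(\tau)\Lambda_h(\tau|z_{ij}|)\,d\tau\le\frac{\varphi(0)}{|z_{ij}|}.$$
Applying Cauchy–Schwarz to the term containing $\mathbf 1_E$ gives
$$A_{ij}\le D_{ij}+\frac{C}{\beta|z_{ij}|}\big(r^2+r^{1/4}m^{-1/2}\big).$$

**Step 6: Collecting errors.** Combining (11), (13) and Steps 4 and 5,
$$D+G\ge2-C\beta^{2/3}-\frac C\beta\Big(\frac1Q+\frac1{\sqrt n}+r+\frac{r^{1/4}}{\sqrt m}\Big).$$
By (5),
$$\beta^{2/3}\le C(\log n)^{-4/25}(\log\log n)^{1/3},\qquad \frac1{\beta Q}\le C(\log n)^{-4/25}.$$
The other errors decay faster than every power of $\log n$. Since $4/25>1/7$, the lemma follows. ∎

### B.3 Proof of Lemma 1

We have $\Delta_\Sigma M=2$. By homogeneity, $X\cdot\nabla M=2M$ and $X\cdot\nabla G=G$. Lemma 2 therefore gives
$$\mathcal LF\le2-2D-2M+2G=-F+(3-M-2D).$$
If $M>3$ or $D>2$, the last bracket is negative. Otherwise, Lemma 3 applies at every cloud of distinct points. Since $F\ge0$ implies $2G\le M+1$, it yields
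$$2D\ge4-2G-\varepsilon_n\ge3-M-\varepsilon_n.$$
The bracket is thus at most $\varepsilon_n$ almost everywhere. ∎

### B.4 Proof of Theorem 1

Suppose $X^*$ is a local minimizer with $c=F(X^*)-\varepsilon_n>0$. Choose $\rho>0$ such that $F\ge F(X^*)$ on the ball of radius $2\rho$ around $X^*$. On this ball, Lemma 1 gives $\mathcal LF\le-c$.

Let $\chi_\delta$ be a nonnegative mollifier supported in a ball of radius $\delta$. Since $F$ is locally Lipschitz and the drift of $\mathcal L$ is linear,
$$\mathcal L(F*\chi_\delta)=(\mathcal LF)*\chi_\delta+O(\delta)\le-c/2$$
on the closed ball of radius $\rho$, for small $\delta$. Fix $\zeta>0$ such that $\zeta\mathcal L|X-X^*|^2\le c/4$ on this ball. The smooth function
$$\tilde F=F*\chi_\delta+\zeta|X-X^*|^2$$
then satisfies $\mathcal L\tilde F\le-c/4$.

As $\delta\to0$, $F*\chi_\delta\to F$ uniformly on the ball. For small $\delta$, the boundary values of $\tilde F$ therefore exceed $\tilde F(X^*)$, so $\tilde F$ has an interior minimum. At that point its gradient vanishes and its Hessian is positive semidefinite. Hence $\mathcal L\tilde F\ge0$ there, a contradiction. ∎

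## C Analysis of the Gradient Flow: Proof of Theorem 2

We return to the original coordinates, with $\Sigma=I_d$. Let $b=-(nd/2)\nabla F$, and let $\Omega$ be the set of clouds with distinct points. By Lemma 2, $b$ is locally Lipschitz on $\Omega$. By (4), it has at most linear growth. Monotonicity of the $q_k$ gives
$$(b_i-b_j)\cdot(x_i-x_j)\ge-|x_i-x_j|^2.$$
Particles therefore neither collide nor escape in finite time. The flow $S_t:\Omega\to\Omega$ exists for all $t\ge0$, and it is injective and locally bi-Lipschitz.

By Lemma 1, almost everywhere,
$$\operatorname{div}b-X\cdot b=-\frac{nd}2\mathcal LF\ge\frac{nd}2(F-\varepsilon_n).$$
Preimages of null sets under $S_t$ are null, so this holds at almost every time along almost every trajectory. Liouville's formula for locally Lipschitz flows gives
$$1\ge\gamma_{nd}(S_t\Omega)=\int\exp\Big(\int_0^t(\operatorname{div}b-X\cdot b)(S_sX)\,ds\Big)\,d\gamma_{nd}(X).$$
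Since $F$ is nonincreasing along the flow,
$$\int\exp\Big(\frac{ndt}2\big(F(S_tX)-\varepsilon_n\big)\Big)\,d\gamma_{nd}(X)\le1.\tag{15}$$

Markov's inequality gives $\gamma_{nd}\{F(S_tX)>\varepsilon_n+\delta\}\le e^{-ndt\delta/2}$. Letting $t\to\infty$ and then $\delta\to0$ proves the almost-everywhere claim.

Finally, apply the variational inequality $\mathbb E_p\phi\le\mathrm{KL}(p\|\gamma_{nd})+\log\int e^\phi d\gamma_{nd}$ to the exponent in (15), with $p=\mu_0^{\otimes n}$. This gives the expectation bound. ∎

## D Analysis of Slice Matching

The algorithm commutes in law with relabeling, and $F$ is symmetric. After randomly relabeling $X_0$, we may therefore assume that the particles are exchangeable at every time. Define
$$H_t=\frac1{nd}\mathrm{KL}(\mathrm{Law}(X_t)\|\gamma_{nd}),\qquad E_t=\frac1n\mathbb E_u\mathrm{KL}(\mathrm{Law}(X_tu)\|\gamma_n).$$
By (9),
$$\mathbb EF(X_t)\le4E_t+2\omega_n.\tag{16}$$

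### D.1 Proof of Theorem 3

Put $\rho^2=2\lambda\eta\le1$ and $M_t=\mathbb E|X_t|^2/(nd)$. All three target choices satisfy $\mathbb E|y^j|^2\le n$. By convexity,
$$M_{t+1}\le(1-\eta)M_t+\eta+2\lambda\eta,$$
so $M_t\le1+2\lambda\le2$. The differential entropy of $X_1$ is at least that of its added noise. Hence
$$H_1\le\tfrac12\log(e/\rho^2).\tag{17}$$

Suppose $H_t<\infty$, and condition on the next basis, which is independent of the past. Let $p^j$ be the law of $s^j$, and let $\psi^j$ be its Brenier map to $\gamma_n$.

By exchangeability and uniqueness, $\psi^j$ commutes almost everywhere with coordinate transpositions. Applying monotonicity to $s$ and its transpose gives
$$(\psi^j_i(s)-\psi^j_l(s))(s_i-s_l)\ge0.$$
Thus $\psi^j(s^j)$ is a standard Gaussian vector with the same ranks as $s^j$. Define an auxiliary update $V$ and the actual noiseless update $W$ by
$$V^j=(1-\eta)s^j+\eta\psi^j(s^j),\qquad W^j_i=(1-\eta)s^j_i+\eta y^j_{\mathrm{rk}_i(s^j)}.$$
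Identity (2), data processing and McCann's inequality give
$$\mathrm{KL}(\mathrm{Law}(V)\|\gamma_{nd})\le ndH_t-\eta\sum_j\mathrm{KL}(p^j\|\gamma_n).\tag{18}$$

Each $q_k$ is the average of $\Phi^{-1}$ on its cell, so every sorted $y$ satisfies $|y-q|^2\le nW_2^2(\mu_y,\gamma_1)$. Both $y^j$ and the sorted version of $\psi^j(s^j)$ are therefore at mean squared distance at most $n\omega_n$ from $q$. It follows that $\mathbb E|W-V|^2\le4\eta^2nd\,\omega_n$.

Let $c=\sqrt{1-\rho^2}$. Since $1-c\le\rho^2$ and $\mathbb E|V|^2\le2nd$,
$$\frac{\mathbb E|W-cV|^2}{2\rho^2}\le\frac{8\eta^2nd\,\omega_n+4\rho^4nd}{2\rho^2}=\eta nd\Big(\frac{2\omega_n}\lambda+4\lambda\Big).\tag{19}$$

We now use the shifted chain rule argument of [17]. Compare $(V,W+\rho\xi)$ with $(Z,cZ+\rho\xi)$, where $Z\sim\gamma_{nd}$ is independent of $\xi$. The second component of the latter pair has law $\gamma_{nd}$. The chain rule, convexity of KL and data processing give
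$$\mathrm{KL}(\mathrm{Law}(W+\rho\xi)\|\gamma_{nd})\le\mathrm{KL}(\mathrm{Law}(V)\|\gamma_{nd})+\frac{\mathbb E|W-cV|^2}{2\rho^2}.$$
Substitute (18) and (19), and average over the basis using convexity of KL. We obtain
$$H_{t+1}\le H_t-\eta E_t+\eta\Big(\frac{2\omega_n}\lambda+4\lambda\Big).$$
Sum over $1\le t\le T$ and apply (16) and (17). Since $2\omega_n\le\omega_n/\lambda$, this proves the theorem. ∎

### D.2 Proof of Theorem 4

Given the first basis and all ranks in that basis, $X_1$ has law $\gamma_{nd}$ conditioned on an event of probability $(n!)^{-d}$. By convexity, $H_1\le\log n$.

At any step, condition on the basis. The blocks $s^j$ are processed separately with independent randomness. By exchangeability, the ranks in each block form a uniform permutation, independent of the fresh Gaussian order statistics. Each output block therefore has law $\gamma_n$. Identity (2), data processing and averaging over the basis give
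$$H_{t+1}\le H_t-E_t.$$
Summing and applying (16) proves the bound. If $H_0=0$, then $H_t=0$ for all $t$, so $\mathbb EF(X_t)=\omega_n$. ∎

## E Analysis of Gaussianization: Proof of Theorem 5

Condition on the first $t$ layers and the next basis. As in [13], the fresh batch is then i.i.d. from $\mu_t$. Let $p^j$ be the true bin probabilities of coordinate $j$, and let $U$ be the uniform distribution on the bins. The new layer is a bijection that sends $\bigotimes_j\hat f_j$ to $\gamma_d$. Therefore
$$\mathrm{KL}(\mu_{t+1}\|\gamma_d)=\mathrm{KL}(\mu_t\|\gamma_d)-\sum_j\big[\mathrm{KL}(p^j\|U)-\mathrm{KL}(p^j\|\hat p^j)\big].\tag{20}$$

The binomial counts satisfy $\mathbb E[1/(N^j_b+1)]\le1/((K+1)p^j_b)$ whenever $p^j_b>0$. By Jensen's inequality,
$$\mathbb E\,\mathrm{KL}(p^j\|\hat p^j)\le\log\frac{K+B}{K+1}\le\frac BK.$$
Comparing distribution functions at bin endpoints gives
$$d_{\rm Kol}((u_j)_\#\mu_t,\gamma_1)\le\mathrm{TV}(p^j,U)+1/B.$$
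By Pinsker's inequality, the square of this distance is at most $\mathrm{KL}(p^j\|U)+2/B^2$.

Each $u_j$ is uniform and independent of $\mu_t$. Taking expectations in (20) and summing over $t$ bounds the average in the theorem by
$$\frac{\mathrm{KL}(\mu\|\gamma_d)}{dT}+\frac BK+\frac2{B^2}.$$
Since $K^{1/3}\le B\le2K^{1/3}$, the last two terms sum to at most $4K^{-2/3}$. ∎
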